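# OPTIMALITY INDICATION SETS AND THEIR CRITICAL EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Yang showed that an exact $l_p$ penalty function yields the KKT condition whenever $p$ lies in an interval determined by the constraints, the optimality indication set. We determine which intervals arise in each smoothness class $\mathcal C^k$. For $\mathcal C^\infty$ constraints they are $[0,1]$, $(0,1]$, and $(r,1]$, where the critical exponent $r$ is $1/2$ or a rational number in $(0,1/3]$. The converse of the Meng–Yang theorem, in the sense of Gould and Tolle, holds at an exponent $p$ for all $\mathcal C^\infty$ constraint systems if and only if $p$ is not one of these numbers $r$. For $\mathcal C^\infty$ constraints in a fixed number of variables, the critical exponents accumulate only at zero. In two variables, the positive ones are exactly the reciprocals of the numbers $N+b/a$ with integers $0\le b<a<N$. We also determine all triples of critical exponents of the three stationarity indication sets of a mathematical program with $\mathcal C^\infty$ complementarity constraints.

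**Key words.** KKT optimality condition, exact penalty function, optimality indication set, constraint qualification, Farey number, complementarity constraints

**AMS subject classifications.** 90C30, 90C33, 90C46, 14P10

## 1. Introduction

We are concerned with the nonlinear program

$$
\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i\in I,\qquad h_j(x)=0,\ j\in J,
$$

where $I$ and $J$ are finite and all functions are at least $\mathcal C^1$ on $R^n$. Let $\bar x$ be a feasible point, $L$ the linearized tangent cone at $\bar x$, and $L^*$ its polar cone. By Farkas' lemma, the KKT condition at $\bar x$ says that $-\nabla f(\bar x)\in L^*$. Gould and Tolle [5] proved that it holds for every objective having a local constrained minimum at $\bar x$ if and only if the Guignard constraint qualification (GCQ) is satisfied.

Without the GCQ, multipliers can still be obtained from an exact penalty. For $0\le p\le1$, let

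$$
\mathcal F_p=f+\mu S^p,\qquad S(x)=\sum_{i\in I}(g_i(x))_++\sum_{j\in J}|h_j(x)|,
$$

with $0^0=0$. We call $\mathcal F_p$ exact at $\bar x$ if, for some $\mu>0$, it has an unconstrained local minimum there. Exactness implies the KKT condition when $p=1$; see [3]. Yang and Meng [15] extended this to $p>1/2$ for $\mathcal C^{1,1}$ constraints, and to smaller $p$ under sign conditions on second derivatives. Meng and Yang [8] unified these results through the optimality indication set

$$
\Pi(S,\bar x)=\{p\in[0,1]\mid \operatorname{Ker}DS^p(\bar x)^*\subset L^*\},
$$

where $\operatorname{Ker}DS^p(\bar x)$ is the kernel of the contingent derivative, recalled below. This set is an interval containing $1$, and it equals $[0,1]$ exactly under the GCQ. We call $r=\inf\Pi(S,\bar x)$ the *critical exponent*.

Let $\Lambda(S,\bar x)$ be the set of $p\in[0,1]$ such that the KKT condition holds at $\bar x$ for every $\mathcal C^1$ objective for which $\mathcal F_p$ is exact at $\bar x$. Theorem 2.5 of [8] states that

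$$
\Pi(S,\bar x)\subset\Lambda(S,\bar x).\tag{1}
$$

In the later paper [9], $S^p$ is said to be of KKT-type when $p\in\Lambda(S,\bar x)$. That property is characterized there by the regular subdifferential of $S^p$, while the kernel condition is given as a sufficient one. To our knowledge, its necessity for $0<p<1$ has not been decided.

The examples in [8] exhibit the intervals $(1/5,1]$ and $(1/3,1]$. This suggests a question that does not seem to have been raised: *which intervals are optimality indication sets?* The answer involves the set

$$
\mathcal R=\{\tfrac12\}\cup\big(\mathbb Q\cap(0,\tfrac13]\big).
$$

In section 2 we classify the indication sets in every class $\mathcal C^k$ (Theorem 2.5). For $\mathcal C^\infty$ constraints they are precisely $[0,1]$, $(0,1]$, and $(r,1]$ with $r\in\mathcal R$. No analyticity is assumed.

The same set decides when (1) can be strict. There is a $\mathcal C^\infty$ system with $p\in\Lambda(S,\bar x)\setminus\Pi(S,\bar x)$ if and only if $p\in\mathcal R$ (Theorem 2.6). In particular, the kernel condition of [8, 9] is not necessary.

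For $\mathcal C^\infty$ constraints we then bound the denominator of $1/r$ in terms of its integer part and the dimension, and we find all critical exponents in the plane (Theorem 2.9). The closest earlier results of this kind concern Łojasiewicz exponents of finite holomorphic maps, due to Płoski [11], and of ideals of finite codimension in two variables over an algebraically closed field [4]. The same Farey numbers appear there. Those results do not cover real inequality systems, nonisolated feasible points, or nonanalytic data.

Section 3 treats mathematical programs with complementarity constraints. Three stationarity indication sets were introduced for these in [8], and some inclusions among them were proved. For $\mathcal C^\infty$ data we show that their critical exponents lie in $\mathcal R\cup\{0\}$ and obey no relations besides those given by the inclusions (Theorem 3.2).

We now fix notation and recall the tools that we use. Smoothness assumptions refer to a neighborhood of $\bar x$. If $\phi\ge0$ and $\phi(\bar x)=0$, then $\operatorname{Ker}D\phi(\bar x)$ is the set of $u$ for which there are $t_\nu\to0+$ and $u_\nu\to u$ with $\phi(\bar x+t_\nu u_\nu)=o(t_\nu)$. The regular subdifferential $\hat\partial\phi(\bar x)$ is the set of $v$ with $\phi(x)\ge v^T(x-\bar x)+o(\|x-\bar x\|)$.

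- **(F1)** If $v\in\hat\partial\phi(\bar x)$, there is a $\mathcal C^1$ function $\chi$ with $\chi\le\phi$ near $\bar x$, $\chi(\bar x)=\phi(\bar x)$, and $\nabla\chi(\bar x)=v$ [12, Proposition 8.5].
- **(F2)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set-valued map with nonempty values has a semialgebraic selection. A bounded semialgebraic function of $t>0$ is, for small $t$, a convergent power series in $t^{1/e}$ for some integer $e\ge1$. See [1, 14].
- **(F3)** Take $n_1+n_2$ polynomial equations on $\mathbb C^{n_1}\times\mathbb C^{n_2}$, of bidegrees at most $(d_i,d_i')$. The number of isolated solutions is at most the coefficient of $X^{n_1}Y^{n_2}$ in $\prod_i(d_iX+d_i'Y)$ [13, section 8.4].

## 2. Constrained optimization problems

In this section $\bar x=0$, and we write $\Pi$ and $\Lambda$ for $\Pi(S,0)$ and $\Lambda(S,0)$. Let $c_1,\dots,c_s$ list the active $g_i$ and the functions $\pm h_j$. Since all questions are local, we may take

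$$
S=\sum_{i=1}^s(c_i)_+,\qquad L=\{u\mid\nabla c_i(0)^Tu\le0\ \ \forall i\}.
$$

For real $\theta\ge1$, put $K(\theta)=\operatorname{Ker}DS^{1/\theta}(0)$. Thus

$$
u\in K(\theta)\iff S(t_\nu u_\nu)=o(t_\nu^\theta)\ \text{ for some }t_\nu\to0+,\ u_\nu\to u.\tag{2}
$$

These cones decrease as $\theta$ increases, and $K(1)=L$ [8, Lemma 2.1]. Let $I(u)=\{i\mid\nabla c_i(0)^Tu=0\}$ and

$$
Q=\{u\in L\mid \exists w:\ \nabla c_i(0)^Tw+u^T\nabla^2c_i(0)u\le0\ \ \forall i\in I(u)\}.
$$

The range $\theta\le2$ in part (ii) of the next lemma goes back to [15, 9]. We include its short proof.

**LEMMA 2.1.**

(i) *Replace each $c_i$ by its Taylor polynomial of degree $N$ at $0$. Then $K(\theta)$ is unchanged for $\theta\le N$ if the constraints are $\mathcal C^N$, and for $\theta<N+1$ if they are $\mathcal C^{N+1}$.*

(ii) *If the constraints are $\mathcal C^3$, then $K(\theta)=L$ for $1\le\theta<2$ and $K(\theta)=Q$ for $2\le\theta<3$.*

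*Proof.* In (i), $S$ changes by $o(\|x\|^N)$ and by $O(\|x\|^{N+1})$, respectively, so (2) applies.

If $u\in L$, then $S(tu)=O(t^2)$, which gives the first assertion in (ii). If $u\in Q$ with associated vector $w$, then $S(tu+\frac12t^2w)=O(t^3)$. Hence $Q\subset K(\theta)$ for $\theta<3$.

Finally, let $u\in K(2)\subset L$, with sequences as in (2). Taylor expansion gives

$$
\nabla c_i(0)^T(2u_\nu/t_\nu)+u^T\nabla^2c_i(0)u\le o(1)\qquad\forall i\in I(u).
$$

The right-hand sides for which a finite system of linear inequalities is solvable form a polyhedral cone, which is closed. Therefore $u\in Q$. $\square$

The next lemma is a directional version of the rationality of Łojasiewicz exponents; compare [2].

**LEMMA 2.2.** *If the $c_i$ are polynomials, there is a function $\omega:R^n\to\mathbb Q\cup\{\infty\}$ with finitely many values such that*

$$
K(\theta)=\{u\mid\omega(u)>\theta\}\qquad\forall\theta\ge1.
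$$

*Proof.* For $\delta,t>0$, let $\psi(u,\delta,t)=\min\{S(tu')\mid\|u'-u\|\le\delta\}$. By (F2), the graph of $\psi$ is described by sign conditions on finitely many nonzero polynomials in $(u,\delta,t,z)$. Let $\Delta$ be the sum of their degrees.

Fix $(u,\delta)$, and let $P(t,z)$ be the product of those polynomials that do not become identically zero. The graph of $\psi(u,\delta,\cdot)$ has empty interior in the plane, so $P$ vanishes on it.

If $\psi(u,\delta,t)=0$ for all small $t$, put $\rho(u,\delta)=\infty$. Otherwise, (F2) gives $\psi(u,\delta,t)\sim\gamma t^{\rho(u,\delta)}$ with $\gamma>0$. In that case two distinct monomials $t^iz^j$ of $P$ must have the same value of $i+j\rho(u,\delta)$. So $\rho(u,\delta)$ is a quotient of integers of absolute value at most $\Delta$, and $\rho$ takes finitely many values.

By (2), $u\in K(\theta)$ if and only if $\liminf_{t\to0+}\psi(u,\delta,t)/t^\theta=0$ for every $\delta>0$. This means that $\rho(u,\delta)>\theta$ for every $\delta>0$. Take $\omega(u)=\min_{\delta>0}\rho(u,\delta)$. $\square$

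**PROPOSITION 2.3.** *Let the constraints be $\mathcal C^k$, where $k\in\{1,2,\dots,\infty\}$, and let $1\le\theta<k$.*

(i) *$K(\theta')=K(\theta)$ for all $\theta'>\theta$ close to $\theta$.*

(ii) *If $\theta>1$ and $1/\theta\notin\mathcal R$, then also $K(\theta')=K(\theta)$ for all $\theta'<\theta$ close to $\theta$.*

*Proof.* Choose an integer $N$ with $\theta<N\le k$. By Lemma 2.1(i), we may assume that the $c_i$ are polynomials. Lemma 2.2 gives (i), and it gives (ii) for irrational $\theta$. A rational $\theta$ as in (ii) lies in $(1,2)\cup(2,3)$, where Lemma 2.1(ii) applies. $\square$

We next construct the systems that realize all of $\mathcal R$.

**LEMMA 2.4.** *Let $1/\theta\in\mathcal R$. There is a system $\Sigma_\theta$ in variables $x=(t,\xi,\dots)$ with the properties below. It consists of the inequality $-t\le0$ and of polynomial equations of degree at most three, without constant or linear terms. One of the equations is denoted by $h_*=0$.*

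(a) *Every coordinate axis other than the $t$-axis is feasible.*

(b) *There is $\gamma>0$ such that, for each $\kappa\ge1$, some arc $x_\kappa(t)=tu_\kappa+o(t)$, $t>0$, with first two coordinates $t$ and $\kappa t$, satisfies $h_*=\kappa^{-\gamma}t^\theta$ and all the other constraints.*

(c) *There is no sequence of points tending to $0$ along which $t>0$, $\xi=O(t)$, and $S=o(t^\theta)$.*

*Proof.* For $\theta=2$, take variables $(t,\xi,z)$ and the system

$$
-t\le0,\qquad \xi z-t^2=0,\qquad h_*=tz=0.\tag{3}
$$

Property (a) is clear, and (b) holds with $x_\kappa(t)=t(1,\kappa,1/\kappa)$ and $\gamma=1$. Along a sequence as in (c), the last equation gives $z=o(t)$. The first equation then gives $t^2=o(t^2)$, which is absurd.

Now let $\theta=2+b/a$ with integers $1\le a\le b$. Let $A$ be the set of positive integers among

$$
\lfloor a/2^i\rfloor,\quad \lceil a/2^i\rceil,\quad \lfloor b/2^i\rfloor,\quad \lceil b/2^i\rceil\qquad(i=0,1,2,\dots).
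$$

With each $j\ge2$, the set $A$ contains $j^-=\lfloor j/2\rfloor$ and $j^+=\lceil j/2\rceil$. Take variables $t,\xi$ and $y_j,z_j$ for $j\in A$, and the system

$$
\begin{gathered}
-t\le0,\qquad t(y_j-z_j)=0\ \ (j\in A),\qquad tz_j-y_{j^-}z_{j^+}=0\ \ (j\in A,\ j\ge2),\\
\xi z_a-t^3=0,\qquad h_*=tz_b=0.
\end{gathered}\tag{4}
$$

Every monomial in the equations, except $t^3$, is a product of two distinct variables. This gives (a). For (b), take $\gamma=b/a$, $\xi=\kappa t$, and $y_j=z_j=t(t/\kappa)^{j/a}$.

Suppose that a sequence as in (c) exists. Along it, put

$$
\varepsilon=S/t^2=o(t^{b/a}),\qquad \sigma=z_1/t,\qquad M=\max\{1,|\sigma|\}.
$$

After division by $t^2$, each equation in (4) holds with error at most $\varepsilon$. Since $j^-+j^+=j$ and $\varepsilon\to0$, induction on $j\in A$ gives

$$
y_j/t=\sigma^j+O(\varepsilon M^j),\qquad z_j/t=\sigma^j+O(\varepsilon M^j).
$$

The last equation yields $|\sigma|^b=O(\varepsilon M^b)$. Hence $M=1$ eventually, and $\sigma=O(\varepsilon^{1/b})=o(t^{1/a})$. Also $\varepsilon=o(t)$, because $b\ge a$. The remaining equation now gives

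$$
t=(\xi/t)(z_a/t)+O(\varepsilon)=O(|\sigma|^a+\varepsilon)=o(t),
$$

a contradiction. $\square$

**THEOREM 2.5.** *Let $k\in\{1,2,\dots,\infty\}$, with $1/\infty=0$. Let $T\subset[0,1]$ be an interval containing $1$, and let $r=\inf T$. Then $T$ is the optimality indication set of a system of $\mathcal C^k$ constraints if and only if*

$$
r\le1/k\qquad\text{or}\qquad T=(r,1]\ \text{ with }r\in\mathcal R.
$$

*Each interval of the second kind is realized by polynomial constraints of degree at most three.*

*Proof.* Suppose that $T=\Pi$ and $r>1/k$, and apply Proposition 2.3 with $\theta=1/r$. If $r$ belonged to $\Pi$, then by (i) so would some smaller numbers. Thus $\Pi=(r,1]$ and $r<1$. If $r\notin\mathcal R$, then (ii) would give $r\in\Pi$. This proves necessity.

Next let $r\in\mathcal R$ and $\theta=1/r$, and consider $\Sigma_\theta$. Let $e_t$ be the first coordinate vector. Then $L^*=-R_+e_t$, and (a) gives $K(\theta')^*\subset Re_t$ for every $\theta'$. If $\theta'<\theta$, then (b) shows that $K(\theta')$ contains $u_1$, whose first coordinate is $1$. Hence $1/\theta'\in\Pi$. By (c), no vector of $K(\theta)$ has a positive first coordinate, so $e_t\in K(\theta)^*\setminus L^*$. Therefore $\Pi=(r,1]$.

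For $r\le1/k$, one equation $h=0$ in one variable suffices. If $r=0$, the functions $h=0$ and $h=e^{-1/x^2}$ give $[0,1]$ and $(0,1]$. If $r>0$, put $\theta=1/r\ge k$. The function $h=|x|^\theta/\log|x|$, with $h(0)=0$, is $\mathcal C^k$ near $0$ and gives $[r,1]$. For $r<1$, the interval $(r,1]$ is given by $h=|x|^\theta$ if $\theta>k$, and by $h=x^k$ if $\theta=k$. In all these cases $L=R$, and the assertions follow directly from (2). $\square$

*Remark 2.1.* For $\mathcal C^3$ constraints, Lemma 2.1(ii) gives an alternative that depends only on gradients and Hessians. Either $Q^*\ne L^*$ and $\Pi=(1/2,1]$, or $Q^*=L^*$ and $\Pi\supset(1/3,1]$. Thus any condition ensuring $1/2\in\Pi$, such as those of [8, Proposition 2.4(ii), (iii)], yields multipliers from an exact $\mathcal F_p$ with any $p>1/3$. The constraint $x^3=0$, with $f(x)=x$, shows that $p=1/3$ cannot be included.

We now turn to the converse of (1). The following observation is taken from [9]:

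$$
\hat\partial S^p(0)\not\subset L^*\ \Longrightarrow\ p\notin\Lambda.\tag{5}
$$

Indeed, apply (F1) to $v\in\hat\partial S^p(0)\setminus L^*$, and take $f=-\chi$ and $\mu=1$.

**THEOREM 2.6.**

(i) *For $\mathcal C^1$ constraints with critical exponent $r$, we have $\Pi\subset\Lambda\subset[r,1]$. If $r=0$, then $\Lambda=\Pi$.*

(ii) *For each $r\in\mathcal R$, there are two systems of polynomial constraints of degree at most three with $\Pi=(r,1]$. One has $\Lambda=[r,1]$, and the other has $\Lambda=(r,1]$.*

(iii) *Let $p\in[0,1]$. The equivalence $p\in\Lambda\Leftrightarrow p\in\Pi$ holds for all systems of $\mathcal C^\infty$ constraints if and only if $p\notin\mathcal R$.*

*Proof.* (i) In view of (1), we must show that $p\notin\Lambda$ in two cases: $p<r$, and $p=0\notin\Pi$. Choose $p'\in(p,r)$ in the first case and $p'=0$ in the second. Take $v\in\operatorname{Ker}DS^{p'}(0)^*\setminus L^*$.

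If $v\notin\hat\partial S^p(0)$, there are $\varepsilon>0$, $t_\nu\to0+$, and unit vectors $u_\nu\to u$ with

$$
0\le S^p(t_\nu u_\nu)\le t_\nu(v^Tu_\nu-\varepsilon).
$$

Then $v^Tu\ge\varepsilon$ and $S^p(t_\nu u_\nu)=O(t_\nu)$. It follows that $S^{p'}(t_\nu u_\nu)=o(t_\nu)$; when $p=0$, this is because $S(t_\nu u_\nu)=0$ eventually. So $u\in\operatorname{Ker}DS^{p'}(0)$, contrary to the choice of $v$. Hence $v\in\hat\partial S^p(0)$, and (5) applies.

(ii) The first system is $\Sigma_\theta$ with $\theta=1/r$. Suppose that $f+\mu S^r$ has a local minimum at $0$. By (a), $\nabla f(0)=\lambda e_t$ for some $\lambda\in R$. By (b), for each fixed $\kappa\ge1$,

$$
0\le\mathcal F_r(x_\kappa(t))-\mathcal F_r(0)=(\lambda+\mu\kappa^{-\gamma r})t+o(t).
$$

Thus $\lambda\ge-\mu\kappa^{-\gamma r}$. Letting $\kappa\to\infty$ gives $\lambda\ge0$, which is the KKT condition. Hence $r\in\Lambda$.

For the second system, add the equation $t(\xi-t)=0$ to $\Sigma_\theta$. This preserves $L$, properties (a) and (c), and property (b) for $\kappa=1$. So we still have $\Pi=(r,1]$. Along a sequence tending to $0$ with $t>0$ and $S=o(t^\theta)$, we would now have $|\xi-t|\le S/t=o(t)$, contradicting (c). Consequently $t\le\mu S^r$ near $0$ for some $\mu>0$. For $f=-t$, the function $\mathcal F_r$ is therefore exact at $0$, while the KKT condition fails. Hence $r\notin\Lambda$.

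(iii) By (i), an element of $\Lambda\setminus\Pi$ is a positive critical exponent. Apply Theorem 2.5 and (ii). $\square$

*Example 2.1.* System (3) has three variables, one sign constraint, and two quadratic equations. Its cone $K(2)$ is the union of the $\xi$-axis and the $z$-axis, so $1/2\notin\Pi$. Nevertheless, exactness of $\mathcal F_{1/2}$ at $0$ always implies the KKT condition. The reason is that the equations $\xi z=1$ and $z=0$, obtained by setting $t=1$, have no solution but can be satisfied to any accuracy. The kernel records only exact solutions.

The next proposition shows that the dimension in this example is minimal among $\mathcal C^\infty$ systems.

**PROPOSITION 2.7.** *We have $\Lambda=\Pi$ if $L$ contains no line, and also if $n\le2$ and the constraints are $\mathcal C^\infty$.*

*Proof.* The exponent $0$ is covered by Theorem 2.6(i). Let $p>0$ with $p\notin\Pi$, and put $\theta=1/p$ and

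$$
\sigma(u)=\liminf_{t\to0+,\,u'\to u}S^p(tu')/t.
$$

The function $\sigma$ is lower semicontinuous and positively homogeneous, and its zero set is $K(\theta)$. It suffices to find $v\notin L^*$ and $\varepsilon>0$ with $\varepsilon v^Tu\le\sigma(u)$ for all unit vectors $u$. Then $\varepsilon v\in\hat\partial S^p(0)$, and (5) applies.

If $L$ contains no line, or if $n=1$, then $K(\theta)^*$ has interior points. Since $L^*$ is a closed proper subset of this convex cone, there is $v\in\operatorname{int}K(\theta)^*\setminus L^*$. The compact set $\{u\mid\|u\|=1,\ v^Tu\ge0\}$ misses $K(\theta)$. So $\sigma$ has a positive lower bound on it, as required.

Let $n=2$, with $\mathcal C^\infty$ constraints. Choose a unit vector $v\in K(\theta)^*\setminus L^*$, and rotate so that $v=(0,1)$. Then $\sigma>0$ on the open upper half-plane. By lower semicontinuity, it is enough to prove $\sigma(\pm1,z)\ge\varepsilon z$ for small $z>0$.

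Passing to Taylor polynomials of degree greater than $\theta$ leaves $\sigma$ unchanged. Let $F_i$, of degree $d_i$, be the lowest homogeneous part of each nonzero $c_i$. Fix the sign $\pm$. Each $F_i(\pm1,z)$ has a constant nonzero sign for small $z>0$. For some $i$ with $d_i\le\theta$ this sign is positive, since otherwise $(\pm1,z)\in K(\theta)$. For that $i$ and small $z>0$,

$$
\sigma(\pm1,z)\ge F_i(\pm1,z)^{1/\theta}\ge\varepsilon z^{d_i/\theta}\ge\varepsilon z.\qquad\square
$$

The dimension of $\Sigma_\theta$ grows with the denominator of $\theta$. We show that this is unavoidable. For integers $n\ge1$ and $N\ge2$, let

$$
D(n,N)=\max_{0\le j\le n-1}\binom{n-1}{j}N^j(N-1)^{n-1-j}\le(2N-1)^{n-1}.
$$

The following lemma is proved in the appendix.

**LEMMA 2.8.** *Let the $c_i$ be polynomials on $R^n$ of degree at most $N$, where $N\ge2$. If a finite value $\theta>1$ of $\omega$ is not an integer, then its denominator in lowest terms is less than $D(n,N)$.*

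**THEOREM 2.9.**

(i) *Suppose that a system of $\mathcal C^\infty$ constraints on $R^n$ has $1/r=N+b/a$, where $N$ is an integer and $0<b<a$ are coprime integers. Then $a<D(n,N)$, whatever the number of constraints. Consequently, for fixed $n$, the critical exponents of $\mathcal C^\infty$ systems accumulate only at $0$.*

(ii) *For integers $n\ge2$, $2\le a<N$, and $1\le b<N$, some polynomial system on $R^n$ has $1/r=N+b/a^{n-1}$.*

(iii) *The positive critical exponents of $\mathcal C^\infty$ systems on $R^2$ are exactly the reciprocals of the numbers $N+b/a$ with integers $0\le b<a<N$, that is, of*

$$
2,\ 3,\ 3\tfrac12,\ 4,\ 4\tfrac13,\ 4\tfrac12,\ 4\tfrac23,\ 5,\ 5\tfrac14,\ \dots
$$

*Proof.* (i) Put $\theta=1/r$. By Theorem 2.5, $N\ge3$ and $\Pi=(r,1]$. Hence $K(\theta')\ne K(\theta)$ for all $\theta'<\theta$. By Lemma 2.1(i), this remains true for the Taylor polynomials of degree $N$. By Lemma 2.2, $\theta$ is a value of the function $\omega$ of these polynomials. Lemma 2.8 gives $a<D(n,N)$. In particular, only finitely many values of $1/r$ lie in any bounded interval.

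(ii) We use a chain of binomials of the kind familiar from Łojasiewicz inequalities; compare [7, 11]. Put $d=n-1$ and $\theta=N+b/a^d$. In variables $(t,y_1,\dots,y_d)$, with $y_0$ standing for $t^2$, take

$$
t\ge0,\qquad y_j\ge0,\quad t^{a-1}y_{j-1}-y_j^a\le0\quad(1\le j\le d),\qquad t^{N-b}y_d^b\le0.
$$

Here $L=R^n_+$, and the nonnegative $y_j$-axes are feasible. On the arc $y_j=t^{1+a^{-j}}$ we have $S=t^\theta$. So for $\theta'<\theta$ the cone $K(\theta')$ contains all coordinate vectors, and $1/\theta'\in\Pi$.

Suppose that $S=o(t^\theta)$ along a sequence with $t\to0+$. We claim that $y_j\ge(1-o(1))t^{1+a^{-j}}$. This is clear for $j=0$. If it holds for $j-1$, then

$$
y_j^a\ge(1-o(1))t^{a+a^{1-j}},
$$

because $a+a^{1-j}\le N<\theta$. Since $y_j\ge-S=-o(t^\theta)$, the claim follows for $j$. The last constraint now gives $S\ge(1-o(1))t^\theta$, a contradiction. Hence $e_t\in K(\theta)^*\setminus L^*$, and $r=1/\theta$.

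(iii) Since $D(2,N)=N$, necessity follows from (i) and Theorem 2.5. The noninteger values are realized in (ii), and the integer $N\ge2$ is realized by $x_1^N=0$. $\square$

*Remark 2.2.* Fix $N\ge3$. By (ii), the denominator $(N-1)^{n-1}$ occurs in $R^n$, so the exponential growth in (i) is of the right kind. For $\theta=N+b/a$ with $0<b<a$ coprime, system (4) has $O(\log(Na))$ variables. Hence the least dimension in which $1/\theta$ is the critical exponent of a $\mathcal C^\infty$ system lies between two positive multiples of $\log a$, with constants depending only on $N$. We do not determine the exact list of critical exponents for any fixed $n\ge3$.

## 3. Mathematical programs with complementarity constraints

Let (MPCC) be obtained by adding to (P) finitely many constraints

$$
G_k(x)\ge0,\quad H_k(x)\ge0,\quad G_k(x)H_k(x)=0,\qquad k\in\Gamma,
$$

and let $\bar x=0$ be feasible. The two penalty terms of [8] are

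$$
U=S+\sum_{k\in\Gamma}\big[(-G_k)_++(-H_k)_++|G_kH_k|\big],\qquad V=S+\sum_{k\in\Gamma}|\min\{G_k,H_k\}|.
$$

Consider the vectors

$$
\sum_{i=1}^s\lambda_i\nabla c_i(0)-\sum_{k\in\Gamma}\big[\lambda^G_k\nabla G_k(0)+\lambda_k^H\nabla H_k(0)\big]
$$

with $\lambda_i\ge0$ and $\lambda^G_kG_k(0)=\lambda^H_kH_k(0)=0$. Let $M_s$ be the set of those for which $\lambda_k^G,\lambda_k^H\ge0$ whenever $G_k(0)=H_k(0)=0$. Define $M_m$ by requiring instead, for each such $k$, that either both multipliers are positive or their product is zero. Strong and Mordukhovich stationarity mean $-\nabla f(0)\in M_s$ and $-\nabla f(0)\in M_m$, respectively.

The stationarity indication sets of [8] are

$$
\begin{aligned}
\Pi_s(U)&=\{p\in[0,1]\mid\operatorname{Ker}DU^p(0)^*\subset M_s\},\\
\Pi_m(W)&=\{p\in[0,1]\mid\operatorname{Ker}DW^p(0)^*\subset M_m\},\qquad W=U,V.
\end{aligned}
$$

They are intervals containing $1$. Let $r_s,r_U,r_V$ be the infima of $\Pi_s(U),\Pi_m(U),\Pi_m(V)$. By [8, Proposition 3.10], $U=O(V)$ and $V=O(\sqrt U)$ near $0$. By formula (16) and Remark 3.4 of [8],

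$$
r_U\le r_s,\qquad r_U\le r_V\le2r_U.\tag{6}
$$

**LEMMA 3.1.** *If the constraints of (MPCC) are $\mathcal C^\infty$, then each of the three stationarity indication sets is $[0,1]$, $(0,1]$, or $(r,1]$ with $r\in\mathcal R$.*

*Proof.* The function $U$ is the penalty term of an ordinary $\mathcal C^\infty$ system, so Proposition 2.3 applies to its kernels. For $V$, we use the elementary inequalities

$$
|\min\{a,b\}|\le\min\{|a|+(-b)_+,\ |b|+(-a)_+\}\le2|\min\{a,b\}|.
$$

They give $V\le\min_{B\subset\Gamma}S_B\le2V$, where

$$
S_B=S+\sum_{k\in B}\big[|G_k|+(-H_k)_+\big]+\sum_{k\in\Gamma\setminus B}\big[|H_k|+(-G_k)_+\big].
$$

Hence $\operatorname{Ker}DV^p(0)$ is the union of the cones $\operatorname{Ker}DS_B^p(0)$ over those $B$ with $S_B(0)=0$. Each such $S_B$ is the penalty term of a $\mathcal C^\infty$ system, and the conclusions of Proposition 2.3 pass to finite unions. The necessity argument in Theorem 2.5 now applies to all three sets. $\square$

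**THEOREM 3.2.** *A triple $(r_s,r_U,r_V)$ arises from an (MPCC) with $\mathcal C^\infty$ constraints if and only if its entries lie in $\mathcal R\cup\{0\}$ and satisfy (6). Every such triple is realized by polynomial constraints.*

*Proof.* Necessity follows from Lemma 3.1 and (6). For sufficiency, let $r\in\mathcal R$ and $\theta=1/r$, and write $S_\theta$ for the penalty term of $\Sigma_\theta$. We form three systems.

*System 1.* Take $\Sigma_\theta$ itself, with $\Gamma=\emptyset$. Its triple is $(r,r,r)$.

*System 2.* Replace $-t\le0$ by the complementarity pair $G=t$, $H=0$. Then $U=V=S_\theta$, $M_s=-R_+e_t$, and $M_m=Re_t$. By Lemma 2.4(a), the polar of every kernel lies in $Re_t$. The triple is therefore $(r,0,0)$.

*System 3.* In $\Sigma_\theta$, replace $h_*=0$ by the pair $G=H=h_*$. Then $V=S_\theta$ and $M_s=M_m=-R_+e_t$, so $r_V=r$. The axes in Lemma 2.4(a) remain feasible, and $U(x_1(t))=t^{2\theta}$. Hence $(r/2,1]\subset\Pi_s(U)=\Pi_m(U)$. On the other hand, $V=O(\sqrt U)$ gives $\operatorname{Ker}DU^{r/2}(0)\subset\operatorname{Ker}DV^r(0)$, so $r/2\notin\Pi_m(U)$. The triple is $(r/2,r/2,r)$.

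For $r=0$, let each of the three systems be the single equation $x=0$ on $R$, whose triple is $(0,0,0)$.

Now join two systems in disjoint sets of variables. Their penalty terms add. For each $p$, the kernel $Z$ of the joined system and the kernels $Z_1,Z_2$ of its parts therefore satisfy

$$
(Z_1\times\{0\})\cup(\{0\}\times Z_2)\subset Z\subset Z_1\times Z_2.
$$

Thus $Z^*=Z_1^*\times Z_2^*$. The sets $M_s$ and $M_m$ are also products. So the indication sets intersect, and the triples combine by the componentwise maximum.

Given a triple as in the statement, join System 1 with $r=r_U$, System 2 with $r=r_s$, and System 3 with $r=r_V$. By (6), the resulting triple is

$$
\big(\max\{r_U,r_s,r_V/2\},\ \max\{r_U,r_V/2\},\ \max\{r_U,r_V\}\big)=(r_s,r_U,r_V).\qquad\square
$$

*Remark 3.1.* These three numbers are true thresholds. Above the relevant one, exactness implies the corresponding stationarity [8, Theorems 3.4 and 3.7]. Below it, some $\mathcal C^1$ objective has an exact penalty at $0$ without that stationarity. To see this, repeat the proof of Theorem 2.6(i) with $U$ or $V$ in place of $S$, and $M_s$ or $M_m$ in place of $L^*$.

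## Appendix. Proof of Lemma 2.8

We show that an arc of least constraint violation projects into plane curves of degree at most $D=D(n,N)$. Perturbing the problem and counting critical points by a Bézout bound is a standard method in polynomial optimization; see [6, 10].

*Step 1. A parametric problem.* Let $\omega(u)=\theta$, and let $a\ge2$ be the denominator of $\theta$. Since $0\in K(\theta)$, we have $u\ne0$. Choose linear coordinates $x=(t,y)\in R\times R^d$, with $d=n-1$, so that $u=(1,0)$. Since $u\notin K(\theta)$, there are $\delta,\gamma>0$ such that

$$
\varphi(t):=\min_{\|y\|_\infty\le\delta t}\ \max_i c_i(t,y)\ \ge\ \gamma t^\theta\qquad(0<t<\delta).\tag{7}
$$

For each $\theta'\in[1,\theta)$ we have $u\in K(\theta')$, so $\varphi(t)=o(t^{\theta'})$ along a sequence tending to $0$. By (F2), the leading exponent of the expansion of $\varphi$ is exactly $\theta$.

*Step 2. Perturbation.* For $\zeta=(\alpha,\beta)\in R^s\times R^d$, consider

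$$
\min_{\|y\|_\infty\le\delta t}\ \Big[\max_i\,(c_i(t,y)+\alpha_i)+\beta^Ty\Big].\tag{8}
$$

Define the *type* $\tau$ of a minimizer $y$ to consist of the set $F=\{j\mid|y_j|<\delta t\}$, the signs of the remaining coordinates $y_j=\pm\delta t$, and the set $E$ of indices attaining the maximum. There are finitely many types.

Write $|F|=m$ and $|E|=k+1$, and fix $i_0\in E$. Optimality in the free coordinates gives multipliers $\lambda_i$, $i\in E$, with sum $1$, such that

$$
c_i-c_{i_0}=\alpha_{i_0}-\alpha_i\quad(i\in E\setminus\{i_0\}),\qquad\sum_{i\in E}\lambda_i\frac{\partial c_i}{\partial y_j}=-\beta_j\quad(j\in F).\tag{9}
$$

Substitute $y_j=\pm\delta t$ for $j\notin F$, and eliminate $\lambda_{i_0}$. The left-hand sides of (9) then define a polynomial map $\mathbb C^{1+m}\times\mathbb C^k\to\mathbb C^{k+m}$ of $(t,y_F,\lambda)$, independent of $\zeta$. The right-hand sides depend linearly and surjectively on $\zeta$.

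By the theorem on the dimension of fibers, for $\zeta$ outside a proper algebraic set, the complex solution set $X_\tau(\zeta)$ of (9) has dimension at most one for every $\tau$. Fix a real sequence $\zeta_\nu\to0$ outside that set.

*Step 3. A degree bound.* For $\ell\in\mathbb Q^d$, project $X_\tau(\zeta_\nu)$ to $\mathbb C^2$ by $(t,y,\lambda)\mapsto(t,\ell^Ty)$. The Zariski closure of the image is the union of a finite set and a curve $C$, possibly empty.

A generic line meets $C$ in $\deg C$ distinct points, all in the image, and has a finite preimage in $X_\tau(\zeta_\nu)$. This preimage is defined by one equation of bidegree $(1,0)$, $k$ equations of bidegree at most $(N,0)$, and $m$ equations of bidegree at most $(N-1,1)$. By (F3),

$$
\deg C\le\binom mk N^k(N-1)^{m-k}\le D,
$$

where the middle term is zero if $k>m$.

Hence some complex polynomial $P_{\tau,\ell,\nu}(t,z)$ of degree at most $D$, with coefficient vector of norm one, vanishes on all but finitely many points of the image. By a diagonal argument, we may assume that $P_{\tau,\ell,\nu}\to P_{\tau,\ell}\ne0$ for all $\tau$ and $\ell$. Define the real algebraic sets

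$$
Z_\tau=\{(t,y)\in R^n\mid P_{\tau,\ell}(t,\ell^Ty)=0\ \ \forall\ell\in\mathbb Q^d\}.
$$

The exceptional points, over all $\tau,\ell,\nu$, have countably many first coordinates. Fix any other $t\in(0,\delta)$, and let $y^\nu$ minimize (8) for $\zeta=\zeta_\nu$. Along a subsequence, the type $\tau$ is constant and $y^\nu\to y$. Then $y$ is a minimizer in (7), and $(t,y)\in Z_\tau$.

For each $\tau$, the set of $t$ for which (7) has a minimizer with $(t,y)\in Z_\tau$ is semialgebraic. These finitely many sets cover all but countably many points of $(0,\delta)$, so one of them contains an interval $(0,\delta')$. Fix this $\tau$. By (F2), there is a semialgebraic choice $y(t)$ of minimizers with $(t,y(t))\in Z_\tau$ for $0<t<\delta'$.

*Step 4. Ramification.* Since $y(t)=O(t)$, we can write $y(t)=\sum_{i\ge e}w_it^{i/e}$ with $e$ minimal. For some fixed $i$ and all small $t$, we have $\varphi(t)=c_i(t,y(t))$. Hence $e\theta$ is an integer, and $e\ge a\ge2$.

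By minimality of $e$, finitely many indices $i$ with $w_i\ne0$ have, together with $e$, greatest common divisor $1$. Choose $\ell\in\mathbb Q^d$ orthogonal to none of these $w_i$. Put $\eta(t)=\ell^Ty(t)$ and $P=P_{\tau,\ell}$.

Multiplying $t^{1/e}$ by the $e$th roots of unity turns $\eta$ into $e$ distinct series $\eta_1,\dots,\eta_e$. Each is $O(t)$ and satisfies $P(t,\eta_j(t))=0$. Thus $P$ has degree at least $e$ in $z$.

Suppose that the total degree of $P$ equals $e$. Then $P$ is a constant multiple of $\prod_j(z-\eta_j(t))$. Its coefficient of $z^{e-j}$ is a polynomial in $t$ of degree at most $j$ which is also $O(t^j)$. So $P$ is homogeneous and splits into linear forms. This makes $\eta$ a constant multiple of $t$, contrary to the distinctness of $\eta_1,\dots,\eta_e$. Therefore

$$
a\le e<\deg P\le D.\qquad\square
$$

## REFERENCES

[1] J. BOCHNAK, M. COSTE, AND M.-F. ROY, *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.

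[2] J. BOCHNAK AND J.-J. RISLER, *Sur les exposants de Łojasiewicz*, Comment. Math. Helv., 50 (1975), pp. 493–507.

[3] J. V. BURKE, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim., 29 (1991), pp. 968–998.

[4] A. B. DE FELIPE, E. R. GARCÍA BARROSO, J. GWOŹDZIEWICZ, AND A. PŁOSKI, *Łojasiewicz exponents and Farey sequences*, arXiv:1511.08846.

[5] F. J. GOULD AND J. W. TOLLE, *A necessary and sufficient qualification for constrained optimization*, SIAM J. Appl. Math., 20 (1971), pp. 164–172.

[6] G. JERONIMO, D. PERRUCCI, AND E. TSIGARIDAS, *On the minimum of a polynomial function on a basic closed semialgebraic set and applications*, SIAM J. Optim., 23 (2013), pp. 241–255.

[7] J. KOLLÁR, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., 38 (1999), pp. 213–221.

[8] K. W. MENG AND X. Q. YANG, *Optimality conditions via exact penalty functions*, SIAM J. Optim., 20 (2010), pp. 3208–3231.

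[9] K. W. MENG AND X. Q. YANG, *First- and second-order necessary conditions via exact penalty functions*, J. Optim. Theory Appl., 165 (2015), pp. 720–752.

[10] J. NIE AND K. RANESTAD, *Algebraic degree of polynomial optimization*, SIAM J. Optim., 20 (2009), pp. 485–502.

[11] A. PŁOSKI, *Multiplicity and the Łojasiewicz exponent*, in Singularities (Warsaw, 1985), Banach Center Publ. 20, PWN, Warsaw, 1988, pp. 353–364.

[12] R. T. ROCKAFELLAR AND R. J.-B. WETS, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[13] A. J. SOMMESE AND C. W. WAMPLER, *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*, World Scientific, Singapore, 2005.

[14] L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, UK, 1998.

[15] X. Q. YANG AND Z. Q. MENG, *Lagrange multipliers and calmness conditions of order $p$*, Math. Oper. Res., 32 (2007), pp. 95–101.
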